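# A Padding Proof of the Coherence Bound for Matrices from p-ary Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini, Montazerhodjat and Marvasti bounded the coherence of a sensing matrix built from a p-ary code in terms of the minimum distance of the code. We prove their bound by lengthening a word until all symbols occur equally often and counting the appended symbols. The argument needs only a code that is closed under adding constant vectors and a nontrivial character of the same addition. It improves the bound by the factor p/2, and the improved bound is attained by a family of BCH codes over every finite field.**

***Index Terms*—Compressed sensing, coherence, p-ary codes, character sums.**

## I. Introduction

In compressed sensing, a sparse vector $\mathbf{x}$ is recovered from a few linear measurements $\mathbf{y}=\mathbf{A}\mathbf{x}$ [1]. A deterministic matrix with unit-norm columns $\mathbf{a}_i$ is commonly assessed through its *coherence*

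$$\mu_{\mathbf A}=\max_{i\ne i'}|\langle \mathbf a_i,\mathbf a_{i'}\rangle|,$$

since $\mu_{\mathbf A}<\frac{1}{2k-1}$ guarantees that every $k$-sparse vector can be recovered from noiseless measurements [2].

Codes with large minimum distance are a natural source of such matrices. Amini and Marvasti [3] used binary codes. In [4], Amini, Montazerhodjat and Marvasti took a linear $p$-ary code of length $\tilde n$ and minimum distance $\tilde d_{min}$ that contains the all-one vector $\mathbf 1$. They kept one codeword from each class modulo the constant vectors and mapped the symbols to roots of unity. Their main theorem [4, Theorem 1] is the bound

$$\mu_{\mathbf A}\le\frac{p(p-1)\tilde n-p^2\tilde d_{min}}{2\tilde n}=\frac p2\,\varepsilon,\qquad\text{where}\quad \varepsilon\triangleq\frac{(p-1)\tilde n-p\,\tilde d_{min}}{\tilde n}.\tag{1}$$

It is restated with the same constant in later work [5].

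The proof in [4] bounds the symbol counts of a difference of codewords from above, deduces a lower bound, centers the counts at the midpoint of the two bounds, and estimates each deviation. The closest other argument we know is due to Cheraghchi [6, Propositions 8 and 9], who treats possibly nonlinear codes over $\mathbb Z_p$ that are closed under adding constants. He first bounds the statistical distance between the symbol frequencies and the uniform distribution, and then converts this into $\mu_{\mathbf A}\le2\varepsilon$. With more care his argument gives $2(1-\frac1p)\varepsilon$, which also implies (1).

In this paper we show that the deviations need not be estimated at all: a single count gives $\mu_{\mathbf A}\le\varepsilon$. The upper bound on the symbol counts and the vanishing sum of the roots of unity come from [4], [6], and the closure hypothesis comes from [6]. The principle that upper bounds on all counts suffice when their total is known is familiar from Stepanov's method [7]. Our contribution is the padding step that replaces the remainder of the earlier proofs. We have not found the resulting bound in the literature, although so short an argument may have been noticed before. Table I compares the bounds.

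**TABLE I.** Bounds for three BCH-based matrices of [4], each evaluated at the exact minimum distance. The last column is also the true coherence.

| $p$ | Size | $\tilde d_{min}$ | $\frac p2\varepsilon$ [4] | $2\varepsilon$ [6] | $\varepsilon$ (Theorem 1) |
|---|---|---|---|---|---|
| 3 | $80\times729$ | 50 | 3/16 | 1/4 | 1/8 |
| 5 | $624\times15625$ | 494 | 5/48 | 1/12 | 1/24 |
| 7 | $2400\times117649$ | 2050 | 7/96 | 1/24 | 1/48 |

Section II contains the proof and explains how (1) must be read when $p$ is not prime. Section III, which is not needed for that proof, applies the result to the BCH design of [4] and shows that it is sharp. Section IV concludes.

## II. Complex Matrices via Padded Words

The binary case shows the idea. Suppose that a word of $\tilde n$ signs contains each sign at most $t$ times. By appending $2t-\tilde n$ signs we can make each occur exactly $t$ times, so that the total is zero. The original sum therefore has absolute value at most $2t-\tilde n$. This reasoning does not depend on the size of the alphabet.

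Let the alphabet be an abelian group $G$ of order $p\geq 2$. Let $\chi$ be a nontrivial character of $G$, that is, a nonconstant homomorphism into the unit circle. The basic example is $G=\mathbb Z_p$ with $\chi(g)=e^{j2\pi g/p}$. Recall that $\sum_{g\in G}\chi(g)=0$, because the sum is unchanged on multiplication by a value $\chi(g_0)\neq1$.

***Theorem 1:*** Let $\mathcal C\subseteq G^{\tilde n}$ be a code with minimum distance $\tilde d_{min}$ that is a union of at least two classes of the form $\{\mathbf a+g\mathbf 1: g\in G\}$. Choose one word $\mathbf a$ from each class, and let $\mathbf A$ have the columns $\frac1{\sqrt{\tilde n}}[\chi(a_1),\dots,\chi(a_{\tilde n})]^T$. Then

$$\mu_{\mathbf A}\le\varepsilon=\frac{(p-1)\tilde n-p\,\tilde d_{min}}{\tilde n}.\tag{2}$$

**Proof.** Let $\mathbf a,\mathbf b$ be two of the chosen words, and put $\mathbf c=\mathbf a-\mathbf b$ and $t=\tilde n-\tilde d_{min}$. A symbol $g$ occurs in $\mathbf c$ at most $t$ times, since it occurs where the distinct codewords $\mathbf a$ and $\mathbf b+g\mathbf 1$ agree. Extend $\mathbf c$ to a word $(c_1,\dots,c_{pt})$ in which every symbol occurs exactly $t$ times. The sum of $\chi$ over this word is zero, so the two unit-norm columns have an inner product of absolute value

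$$\frac1{\tilde n}\Big|\sum_{i=1}^{\tilde n}\chi(c_i)\Big|=\frac1{\tilde n}\Big|\sum_{i=\tilde n+1}^{pt}\chi(c_i)\Big|\le\frac{pt-\tilde n}{\tilde n}=\varepsilon.\qquad\blacksquare$$

*Remark 1 (the theorem of [4]):* Since $\varepsilon\ge\mu_{\mathbf A}\ge0$ and $p\ge2$, inequality (2) implies (1). It remains to match the hypotheses.

In [4], $p$ is a prime power and $\mathcal C$ is linear of dimension $\tilde k$ and contains $\mathbf 1$. The columns represent $p^{\tilde k-1}$ classes formed by addition modulo $p$ [4, footnote 3]. These classes have $p$ elements each and cover the $p^{\tilde k}$ codewords, so their union is $\mathcal C$. Theorem 1 thus applies with $G=\mathbb Z_p$ and $\chi(g)=e^{j2\pi g/p}$, and gives exactly the matrix of [4].

*Remark 2 (non-prime fields):* For prime $p$, the partition in Remark 1 follows from linearity. For other prime powers it is an implicit assumption of [4], because field addition is not addition modulo $p$. One may instead form the classes by field addition. Theorem 1 then covers every linear code of dimension at least two that contains $\mathbf 1$, with $\chi$ any nontrivial additive character of $GF(p)$.

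The two conventions cannot be mixed. Label the elements $0,1,\theta,\theta+1$ of $GF(4)$ by $0,1,2,3$, and consider the code $\{(ux+v)_{x\in GF(4)}:u,v\in GF(4)\}$. It has $\tilde n=4$ and $\tilde d_{min}=3$, so the right side of (1) is zero. The words $(0,1,2,3)$ and $(0,2,3,1)$ lie in different classes under field addition. Yet applying $a\mapsto e^{j2\pi a/4}$ to their labels gives columns with inner product $\frac14(1-j-j-1)\neq0$.

*Remark 3 (where the work is saved):* In the notation of [4, Eq. (12)], padding amounts to subtracting $\gamma=t$ from the symbol counts $N_g$. All the differences then have the same sign, and $\sum_g|N_g-t|=pt-\tilde n$ is an identity. Centering at the midpoint [4] or at the mean [6] allows differences of both signs, whose absolute values require a further estimate.

## III. p-ary BCH Codes and Sharpness

We first recall the design of [4]. Let $p$ be a prime power and $\chi$ a nontrivial additive character of $GF(p)$. Fix integers $0\le l\le\tilde m-1$, with $l\le \tilde m-2$ if $p=2$, and put

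$$\tilde n=p^{\tilde m}-1,\qquad s=\tilde m-l,\qquad w=\lfloor\tilde m/s\rfloor.$$

Let $\mathcal H$ be the set of integers whose $\tilde m$ base-$p$ digits are all 0 or 1, with any two ones circularly separated by at least $s-1$ zeros. Then $\{0,1\}\subseteq\mathcal H\subseteq\{0,\dots,\tilde n-1\}$.

Let $\alpha$ be a primitive element of $GF(p^{\tilde m})$. Multiplication by $p$ modulo $\tilde n$ rotates the digits and hence permutes $\mathcal H$. Consequently $h(x)=\prod_{r\in\mathcal H}(x-\alpha^r)$ has coefficients in $GF(p)$, and it is the parity check polynomial of a cyclic code $\mathcal C$ of dimension $|\mathcal H|$. Writing $c(x)=\sum_{i=0}^{\tilde n-1}c_ix^i$, this code is

$$\mathcal C=\big\{\mathbf c\in GF(p)^{\tilde n}:\ c(\alpha^r)=0\ \text{ for all } r\in\{0,\dots,\tilde n-1\}\setminus\mathcal H\big\}.$$

It contains $\mathbf 1$ because $0\in\mathcal H$. Since $\tilde n=-1$ in $GF(p)$, each class has exactly one word with $c(1)=0$. Let $\mathbf A$ be the $\tilde n\times p^{|\mathcal H|-1}$ matrix formed from these words as in Theorem 1. For prime $p$ and $\chi(g)=e^{j2\pi g/p}$, it is the matrix of [4, Table II].

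***Theorem 2:*** Under the assumptions above,

$$\mu_{\mathbf A}\le\frac{1+\sum_{i=1}^{w-1}p^{\tilde m-is}}{p^{\tilde m}-1}\le\frac{p^{l+1}-1}{(p-1)(p^{\tilde m}-1)}.\tag{3}$$

If $\tilde m=2l$ (so that $l\geq2$ when $p=2$), then $\mu_{\mathbf A}=\varepsilon=\frac1{p^l-1}$.

**Proof.** We use the polynomial description of Mattson and Solomon [8]. For $\mathbf c\in\mathcal C$, Fourier inversion gives

$$c_i=f(\alpha^{-i}),\qquad f(x)=-\sum_{r\in\mathcal H}c(\alpha^r)x^r.$$

A nonzero codeword therefore has at most $D=\max\mathcal H$ zero entries, and Theorem 1 yields

$$\mu_{\mathbf A}\le\varepsilon\le\frac{pD-\tilde n}{\tilde n}.$$

The number $D$ has at most $w$ nonzero digits. From the top, their positions are at most $\tilde m-1,\ \tilde m-1-s,\ \tilde m-1-2s,\dots$. Hence

$$pD-\tilde n\le1+\sum_{i=1}^{w-1}p^{\tilde m-is}\le1+p+\dots+p^l,$$

where the last step holds because the exponents $\tilde m-is$ are distinct and lie between $1$ and $l$. This proves (3).

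Now let $\tilde m=2l$ and $Q=p^l$. Here $s=l$ and $w=2$, so $\varepsilon\le(Q+1)/\tilde n=1/(Q-1)$. For the reverse inequality, let $\mathrm{Tr}$ be the trace from $GF(Q)$ to $GF(p)$, and define

$$c_i=\mathrm{Tr}\big(\alpha^{-i(Q+1)}\big)=\sum_{u=0}^{l-1}(\alpha^{-i})^{p^u+p^{u+l}}.$$

For $0\le r<\tilde n$, summing geometric series shows that $c(\alpha^r)\ne0$ exactly when $r$ is one of the exponents $p^u+p^{u+l}$. These exponents lie in $\mathcal H\setminus\{0\}$, so $\mathbf c$ and $\mathbf 0$ are two distinct chosen words. As $i$ varies, $\alpha^{-i(Q+1)}$ takes each nonzero value of $GF(Q)$ exactly $Q+1$ times. Since $\chi\circ\mathrm{Tr}$ is a nontrivial character of $GF(Q)$,

$$\sum_{i=0}^{\tilde n-1}\chi(c_i)=-(Q+1).$$

Thus $\mu_{\mathbf A}\ge(Q+1)/\tilde n\ge\varepsilon\ge\mu_{\mathbf A}$. ■

*Remark 4:* The bound in [4, Table II] is $p/2$ times the right side of (3). For $\tilde m=2l$ we have $|\mathcal H|=3l+1$, and the matrices have size $(p^{2l}-1)\times p^{3l}$. The case $l=2$ gives Table I and proves the coherence values reported in [4, Sec. V]. These codes are of Kasami type, and the maximum correlation $p^l+1$ of the associated sequences is classical [9]. We include them to show that the constant in (2) is best possible for every prime power $p$.

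## IV. Conclusion

The coherence bound of [4] follows from padding a difference of codewords until its character sum vanishes. The proof uses no lower bound on the symbol counts and no estimate of their deviations. For codes closed under adding constant vectors and mapped by a nontrivial character of that addition, it replaces $\frac p2\varepsilon$ by $\varepsilon$. The BCH matrices with $\tilde m=2l$ attain this value.
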